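\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\sI}{s^{\mathbb{I}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\parahead}[1]{\medskip\noindent\textbf{#1.} }

\title{Truthful Submissions in a Data Marketplace:\\ A Proof by Expanding One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the data marketplace of Chen, Clinton and Kandasamy, in which a broker pays strategic contributors to sample a normal distribution with unknown mean. Their main theorem gives a budget-balanced, individually rational mechanism under which obedient collection and truthful submission form a Nash equilibrium, with welfare $\OPT-(c_2-c_1)$. Their proof of the equilibrium property passes through three lemmas and quotes the minimax optimality of the sample mean. We replace the lemmas and the quoted theorem by three covariances and the nonnegativity of one square. The only Gaussian fact needed is that uncorrelated, jointly normal variables are independent. We also state a necessary hypothesis that the theorem leaves implicit, and determine exactly which submissions balance the budget.
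\end{abstract}

\section{INTRODUCTION}

A contributor who is paid for data can save money by collecting too little and inventing the rest. A broker who does not know the underlying distribution can check her only against other contributors. For normal mean estimation, Chen, Clinton and Kandasamy~\cite{cck} showed that one sample from a second contributor is a sufficient check. They penalize both contributors by the squared gap between their reported means and pass the penalty on to the buyers. Their main theorem~\cite[Theorem 4.1]{cck} says that this mechanism meets four market constraints and loses only $c_2-c_1$ in welfare, where $c_1\le c_2$ are the two smallest sampling costs.

The substantial part of the theorem is incentive compatibility, because a contributor may choose any sample size and any rule for altering her data. The proof in~\cite{cck} improves an arbitrary strategy in three stages. It corrects the size of the submission, then corrects the submitted mean, and then maximizes a concave function of the sample size. The statistical difficulty lies in the second stage, which appeals to the minimax optimality of the sample mean.

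\subsection{Summary of Contributions}

\parahead{A Shorter Proof}
We prove the theorem for the same mechanism, strategies and worst-case utilities (\S\ref{sec:method}). For each deviation and each $\eps>0$, we average over the unknown mean and exhibit a Gaussian variable $G$ such that
\[
  \text{average gain from deviating}\;\le\; c_i\eps-d_i\,\EE(D-G)^2 .
\]
Here $D$ is the gap between the reported means and $d_i\ge0$ is the penalty weight. This one inequality rules out misreporting, under-collection and over-collection together. It uses no intermediate strategies, posterior distribution, optimal estimator or optimization over the sample size. Collecting nothing is not a special case. The whole argument is Appendix~\ref{app:icc}, and it quotes no result from estimation theory.

\parahead{The Exact Statement}
Two points in the original statement need care. Individual rationality holds exactly when $\OPT\ge c_2-c_1$, an inequality used tacitly in~\cite{cck}. Budget balance is verified in~\cite{cck} for submissions of the requested sizes, and it can fail for other sizes. We compute the imbalance and remove it by changing the prices off the equilibrium path.

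\subsection{Related Work}

\parahead{Incentivizing Truthful Data Reporting}
The model, the mechanism and the theorem are due to~\cite{cck}, whose proof is the only one we know of. Scoring a report against a peer goes back to Miller et al.~\cite{mrz}. Cai et al.~\cite{cdp} use a quadratic comparison, weighted to induce a chosen level of effort. Chen, Zhu and Kandasamy~\cite{czk} study mean estimation without money. They also optimize the report first, using Gaussian priors, and the sample size second. Clinton et al.~\cite{cvm} handle general distributions with a different mechanism, whose prior-agnostic version gives an approximate equilibrium.

\parahead{Minimax Estimation of a Normal Mean}
The usual proof that the sample mean is minimax finds the Bayes estimator and its risk under a normal prior, and then lets the prior spread out~\cite{lc}; see~\cite{ms} for a review. Wolfowitz~\cite{wolf} treats sequential problems as well. Hodges and Lehmann~\cite{hl} argue from the Cram\'er--Rao inequality. The van Trees inequality~\cite{vt,gs} gives another route: pair the estimation error with the score of the joint density, integrate by parts, and apply Cauchy--Schwarz.

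We borrow two ideas from this literature. One is to average over a wide normal prior. The other is van Trees's test variable: the numerator in our definition~\eqref{eq:G} of $G$ is $\sigma^2$ times the joint score. It is also a multiple of the error of the posterior mean, so its independence from the data is the familiar orthogonality principle. We claim no new statistical inequality. Our step is to divide this variable by the \emph{requested} sample size, whatever was actually collected, and to subtract the peer's noise. The resulting square is the incentive constraint itself, with nothing left to optimize.

\section{PROBLEM SET UP}

We recall the model of~\cite{cck} in lighter notation.

\subsection{Description of the Marketplace}

There is a broker, a finite set $\Ccal$ of contributors, and a finite nonempty set $\Bcal$ of buyers. Samples are independent draws from $\Ncal(\mu,\sigma^2)$, with $\sigma>0$ known and $\mu\in\RR$ unknown. We write $\EE_\mu$ for expectation at a fixed $\mu$, and $\muhat(X)$ for the mean of a finite dataset $X$. We set $\muhat(\varnothing)=0$; any fixed value would do.

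\parahead{Mechanism}
A mechanism $M$ requests $N_i$ samples from contributor $i$. Having seen the submissions $X_i'$, it pays $\pi_i'$ to contributor $i$, gives buyer $j$ a subset $Y_j'$ of the submitted points, and charges her $p_j'$. Realized payments and prices may be negative.

\parahead{Contributors}
The broker knows the per-sample costs $0\le c_1\le c_2\le\cdots$. A strategy for contributor $i$ picks a sample size $n_i\ge0$ and a measurable rule that turns her $n_i$ samples into a finite dataset $X_i'$ of any size. Both choices may use private randomness. Her utility under a strategy profile $s$ is
\[
  u_i^{\rm C}(M,s)=\inf_{\mu\in\RR}\EE_\mu[\pi_i'-c_in_i].
\]
In the \emph{well-behaved} profile $\sI$, every contributor takes $n_i=N_i$ and submits her samples unchanged.

\parahead{Buyers}
Buyer $j$ attaches a value $v_j^{\rm e}(e)\in[0,1]$ to an estimation error $e$. Her valuation and utility are
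\[
  v_j^{\rm B}(M,s)=\inf_{\mu}\EE_\mu\big[v_j^{\rm e}(|\muhat(Y_j')-\mu|)\big],
  \qquad
  u_j^{\rm B}(M,s)=v_j^{\rm B}(M,s)-\sup_{\mu}\EE_\mu[p_j'].
\]
When $Y_j'$ consists of $m$ independent samples, her valuation is written $v_j^{\rm iid}(m)$. It is assumed nondecreasing in $m$.

\subsection{The Mechanism Design Problem}

\parahead{Market Constraints}
There are four requirements.
\begin{enumerate}
\item \emph{Budget balance (BB):} $\sum_i\pi_i'=\sum_jp_j'$ for every realization of the data.
\item \emph{Individual rationality for contributors (IRC):} $u_i^{\rm C}(M,\sI)\ge0$ for all $i$.
\item \emph{Incentive compatibility for contributors (ICC):} $u_i^{\rm C}(M,(s_i,\sI_{-i}))\le u_i^{\rm C}(M,\sI)$ for all $i$ and all strategies $s_i$.
\item \emph{Individual rationality for buyers (IRB):} $u_j^{\rm B}(M,\sI)\ge0$ for all $j$.
\end{enumerate}

\parahead{Efficiency}
Welfare and its non-strategic benchmark are
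\[
  W(M,s;\mu)=\sum_jv_j^{\rm B}(M,s)-\EE_\mu\sum_ic_in_i,
  \qquad
  \OPT=\max_{m}\Big(\sum_jv_j^{\rm iid}(m)-c_1m\Big).
\]
Let $N$ attain this maximum; it is called $N^{\OPT}$ in~\cite{cck}.

\parahead{Some Remarks}
We work under the conditions
\begin{equation}\label{eq:standing}
  |\Ccal|\ge2,\qquad N\ge2,\qquad \OPT\ge c_2-c_1,
\end{equation}
all of which are implicit in~\cite{cck}. Without the first two, the mechanism is undefined. Without the third, it violates IRC, as~\eqref{eq:honest} below shows. Thus~\eqref{eq:standing} excludes no instance in which the original conclusion holds.

\section{METHODS AND ANALYSIS}\label{sec:method}

Let $M$ be Algorithm~1 of~\cite{cck} with its welfare-maximizing inputs. It requests $N_1=N-1$ and $N_2=1$ samples from the two cheapest contributors. Everyone else is asked for nothing and paid nothing. Each buyer gets $N$ of the submitted points, chosen at random, or all of them if fewer arrive. To describe the transfers, put
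\[
  \widetilde p_j=v_j^{\rm iid}(N),\qquad V=\sum_j\widetilde p_j,\qquad
  \nu=\frac{\sigma^2}{N_1}+\frac{\sigma^2}{N_2},\qquad
  D=\muhat(X_1')-\muhat(X_2'),
\]
and
\begin{equation}\label{eq:R}
  R=V-c_1N_1-c_2N_2=\OPT-(c_2-c_1).
\end{equation}
For $i\in\{1,2\}$, let $r_i=RN_i/N$ and $d_i=c_iN_i^2/\sigma^2$, and let $I_i$ be the indicator of $|X_i'|=N_i$. The payments and prices of~\cite{cck} are
\begin{align}
  \pi_i'&=I_i\,(r_i+c_iN_i+d_i\nu)-d_iD^2,\label{eq:pay}\\
  p_j'&=\sum_{i=1}^2\left[I_i\Big(\widetilde p_j\frac{N_i}{N}+\frac{d_i\nu}{|\Bcal|}\Big)-\frac{d_iD^2}{|\Bcal|}\right].\label{eq:price}
\end{align}
A submission of the right size therefore earns a share $r_i$ of the surplus, a reimbursement $c_iN_i$, and a bonus $d_i(\nu-D^2)$. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Chen, Clinton and Kandasamy]\label{thm:main}
Assume~\eqref{eq:standing}. The mechanism $M$ satisfies IRC, ICC and IRB. It satisfies BB under $\sI$, and more generally whenever contributors $1$ and $2$ submit datasets of the requested sizes. Its welfare is $W(M,\sI;\mu)=\OPT-(c_2-c_1)$ for every $\mu$.
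\end{theorem}

\parahead{Discussion}
\emph{1) Submissions of the wrong size.} The scope of BB in Theorem~\ref{thm:main} includes everything verified in~\cite{cck}, where both indicators are set to one. For general submissions, Appendix~\ref{app:main} gives
\begin{equation}\label{eq:gap}
  \sum_i\pi_i'-\sum_jp_j'=(I_2-I_1)(c_2-c_1)\frac{N-1}{N}.
\end{equation}
So $M$ is unbalanced exactly when $c_1<c_2$ and just one of the two sizes is wrong. To obtain BB for arbitrary submissions, replace~\eqref{eq:price} by
\[
  p_j'=\widetilde p_j+\frac{\pi_1'+\pi_2'-V}{|\Bcal|}.
\]
These prices always sum to $\pi_1'+\pi_2'$. By~\eqref{eq:R} they agree with~\eqref{eq:price} when $I_1=I_2=1$. Payments and allocations are unchanged, so the rest of the theorem still holds.

\emph{2) Minimaxity is a consequence.} Suppose contributor 1 collects $N_1$ samples, computes any estimator $T$, and submits $N_1$ copies of it. Her utility is $r_1+d_1\big(\sigma^2/N_1-\sup_\mu\EE_\mu(T-\mu)^2\big)$. For $c_1>0$, ICC thus implies that the sample mean is minimax. Every proof of the theorem must establish or quote this fact, and Appendix~\ref{app:icc} establishes it.

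\emph{3) Other inputs.} Our proofs of BB, IRC and ICC do not use the optimality of $N$ or the values of $\widetilde p_j$. They need only $N\ge2$ and $R=V-c_1N_1-c_2N_2\ge0$. Under these conditions they also apply to the envy-free, profit-maximizing inputs of~\cite[\S5]{cck}.

\subsection{Proof Sketch of ICC in Theorem~\ref{thm:main}}

A contributor who collects $n$ samples spends $c_i(n-N_i)$ beyond her reimbursement. We must show that her worst-case expected bonus is at most this amount, which may be negative. We bound the worst case by an average over $\mu\sim\Ncal(0,\sigma^2/\eps)$, and compare the gap $D$ with
\[
  G=\frac{(\text{sum of her $n$ sampling errors})-\eps\mu}{N_i}-(\text{error of the other contributor's mean}).
\]
Without the term $\eps\mu$, and with $n=N_i$, this is the gap that an honest report would produce. The term $\eps\mu$ makes $G$ independent of everything she observes. She therefore cannot influence the cross term in $\EE(D-G)^2\ge0$, and expanding this square gives the required bound up to $c_i\eps$.

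\section{CONCLUSION AND DISCUSSION}

Incentive compatibility of the mechanism of~\cite{cck} follows from one square, and its other guarantees follow by adding up the transfers and taking expectations. The impossibility results of~\cite{cck} are separate statements, which we neither use nor reprove. Normality enters our argument once, where zero covariance is turned into independence. An extension to other distributions would need a substitute for that step.

\appendix

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:main}

\noindent\textbf{(BB):}
The terms containing $d_i$ cancel between~\eqref{eq:pay} and~\eqref{eq:price}, leaving
\[
  \sum_i\pi_i'-\sum_jp_j'=I_1b_1+I_2b_2,\qquad b_i=(R-V)\frac{N_i}{N}+c_iN_i.
\]
By~\eqref{eq:R}, $b_1+b_2=0$, so the budget balances whenever $I_1=I_2$. Also $b_2=(c_2-c_1)(N-1)/N$, which gives~\eqref{eq:gap}.

\medskip\noindent\textbf{(IRC):}
Under $\sI$ we have $I_1=I_2=1$ and $\EE_\mu D^2=\nu$ for every $\mu$. Hence
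\begin{equation}\label{eq:honest}
  u_i^{\rm C}(M,\sI)=r_i=RN_i/N\qquad(i=1,2),
\end{equation}
which is nonnegative exactly when $R\ge0$. All other contributors have utility zero.

\medskip\noindent\textbf{(ICC):}
See Appendix~\ref{app:icc}.

\medskip\noindent\textbf{(IRB):}
Under $\sI$, buyer $j$ receives $N$ independent samples, so $v_j^{\rm B}(M,\sI)=\widetilde p_j$. Since $\EE_\mu D^2=\nu$, her expected price is also $\widetilde p_j$ for every $\mu$. Her utility is zero.

\medskip\noindent\textbf{Efficiency:}
Under $\sI$ the valuations sum to $V$ and the costs sum to $c_1N_1+c_2N_2$. By~\eqref{eq:R}, the welfare is $\OPT-(c_2-c_1)$. \qed

\section{PROOF OF ICC}\label{app:icc}

Contributors $i\ge3$ are never paid, so they cannot improve on utility zero. Let $i\in\{1,2\}$ use any strategy $s_i$, with sample size $n$, while the others are well-behaved. The factor multiplying $I_i$ in~\eqref{eq:pay} is nonnegative, so
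\begin{equation}\label{eq:payoff}
  \pi_i'-c_in\;\le\;r_i+d_i(\nu-D^2)-c_i(n-N_i).
\end{equation}
Fix $\eps>0$ and draw $\mu\sim\Ncal(0,\sigma^2/\eps)$. From now on $\EE$ includes this draw. An infimum over $\mu$ is at most an average, so it suffices to show that the right side of~\eqref{eq:payoff} has mean at most $r_i+c_i\eps$. Letting $\eps\to0$ and comparing with~\eqref{eq:honest} then gives ICC.

That right side is bounded above, so by Tonelli's theorem we may fix her private randomness. Then $n\ge0$ is a constant, and her reported mean $T$ is a function of her samples $z_t=\mu+\xi_t$, $1\le t\le n$. The other contributor reports the mean $y=\mu+\eta$. The variables $\mu,\xi_1,\dots,\xi_n,\eta$ are independent centered normals, with $\EE\xi_t^2=\sigma^2$ and $\EE\eta^2=\nu-\sigma^2/N_i$. Only $D^2$ matters, so we may take $D=T-y$. Define
\begin{equation}\label{eq:G}
  G=\frac{\xi_1+\dots+\xi_n-\eps\mu}{N_i}-\eta .
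\end{equation}
Using $\eps\,\EE\mu^2=\sigma^2$, we find
\begin{align*}
  \EE[Gz_t]&=\frac{\sigma^2-\sigma^2}{N_i}=0,\\
  \EE[Gy]&=-\frac{\sigma^2}{N_i}-\EE\eta^2=-\nu,\\
  \EE[G^2]&=\frac{(n+\eps)\sigma^2}{N_i^2}+\EE\eta^2=\nu+\frac{\sigma^2}{N_i^2}(n-N_i+\eps).
\end{align*}
The vector $(G,z_1,\dots,z_n)$ is jointly normal, so the first line makes $G$ independent of $(z_1,\dots,z_n)$, and hence of $T$. If $\EE D^2<\infty$, then $T=D+y$ is square integrable and $\EE[GT]=\EE G\,\EE T=0$. Thus $\EE[GD]=\nu$, and $\EE(D-G)^2\ge0$ reads
\[
  \EE D^2\;\ge\;2\nu-\EE G^2\;=\;\nu-\frac{\sigma^2}{N_i^2}(n-N_i+\eps).
\]
This also holds trivially if $\EE D^2=\infty$. Multiplying by $d_i=c_iN_i^2/\sigma^2$ gives
\[
  \EE\big[d_i(\nu-D^2)\big]\le c_i(n-N_i)+c_i\eps .
\]
So the right side of~\eqref{eq:payoff} has mean at most $r_i+c_i\eps$, as required. \qed

\end{document}
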